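# The Gap Between Sequential and Fixed Design Regrets for Linear Predictors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu, Heidari, Grama and Szpankowski proved that, under logarithmic loss, the sequential and fixed design regrets are of the same order for linear predictors on Euclidean balls of moderate dimension. They asked when this holds in general. This paper finds the largest possible gap for linear predictors with *arbitrary* sets of weights and features in $\mathbb R^d$. At every horizon $T$, fixed design regret at most $r\ge1$ implies sequential regret $O(d^{2/5}r\log^2 d)$, and the exponent $2/5$ is optimal. More precisely, for $\log d\lesssim r\le\min\{d,T\}$ the largest sequential regret is $\min\{T,d,(dTr^2)^{1/4},(dr^2)^{2/5}\}$, up to powers of $\log d$. The exponent becomes $1/3$ for the logistic link with bounded logits, and $1$ for a clipped linear link. Finally, their question on fat-shattering numbers is answered in the negative. When the classical and sequential numbers agree up to constants, the largest ratio of the two regrets is $T^{1/3}$, up to logarithmic factors.**

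## I. Introduction

Universal compression compares a code with the best source in a class, and the worst case excess length is given by a formula of Shtarkov [2]. Prediction with features has two such quantities, since the features may be shown in advance or one at a time. Wu, Heidari, Grama and Szpankowski [1] compared them. They found the same order for linear predictors on Euclidean balls and an exponential gap for thresholds, and they asked which classes behave in the first way.

Thresholds are discontinuous, and one might suspect that this causes the gap. We show that a polynomial gap already occurs for bounded linear functions, and we find its exponent.

*a) Regrets in Information Theory:* For a class $\mathcal S$ of distributions on $\{0,1\}^T$, Shtarkov's formula reads
$$\min_Q\max_{y^T}\sup_{P\in\mathcal S}\log\frac{P(y^T)}{Q(y^T)}=\log\sum_{y^T}\sup_{P\in\mathcal S}P(y^T).$$
In particular, for $P_i\in\mathcal S$ and disjoint events $E_i$, the regret is at least
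$$\log\sum_iP_i(E_i).\tag{1}$$

*b) Regret in Online Learning:* Let $\mathcal H\subseteq[0,1]^{\mathcal X}$ be a class of experts, where $h(x)$ is the probability that $h$ gives to the label $1$. In round $t$ the learner sees $x_t$, predicts $\hat y_t\in[0,1]$, and receives $y_t\in\{0,1\}$. The loss is $\ell(\hat y,y)=-\log|1-y-\hat y|$, and the pointwise regret is
$$\mathrm{Reg}=\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{h\in\mathcal H}\sum_{t=1}^T\ell(h(x_t),y_t).$$

**Fixed Design:** The learner knows $x^T$ in advance. With $P_h(\cdot|x^T)$ the product distribution defined by $h$, the maximal minimax regret is
$$r_T^*(\mathcal H)=\sup_{x^T}\log S(\mathcal H|x^T),\qquad S(\mathcal H|x^T)=\sum_{y^T}\sup_{h\in\mathcal H}P_h(y^T|x^T).$$

**Sequential Design:** The features are chosen during the game, so that
$$r_T^a(\mathcal H)=\sup_{x_1}\inf_{\hat y_1}\sup_{y_1}\cdots\sup_{x_T}\inf_{\hat y_T}\sup_{y_T}\mathrm{Reg}.$$

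We always have $r_T^*\le r_T^a\le T\log2$; see [1] for the first inequality. The bound (1) applies to $r_T^*$ for any fixed $x^T$, and to $r_T^a$ for any rule that selects $x_t$ from $y^{t-1}$. A uniform Bayesian mixture shows that either regret satisfies
$$r_T(\mathcal H_1\cup\dots\cup\mathcal H_N)\le\log N+\max_ir_T(\mathcal H_i).\tag{2}$$

*c) Main Contributions:* Theorem 1 determines the largest sequential regret of a linear class, up to logarithmic factors, in terms of its dimension, the horizon and its fixed design regret. It needs no assumption on the geometry of the class or on its distance from $0$ and $1$. Theorem 2 shows how the answer changes with a link function. Theorem 3 settles the fat-shattering question in [1, Problem 1]. Section II states these results and Section III proves them.

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute, except that in Theorem 2 they may depend on the link.

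## II. Main Results

The *dimension* of a class of functions is the dimension of its linear span. Thus $\mathcal H\subseteq[0,1]^{\mathcal X}$ has dimension at most $d$ exactly when it can be represented as
$$\{\mathbf x\mapsto\langle\mathbf w,\mathbf x\rangle:\ \mathbf w\in\mathcal W\},\qquad\mathcal W,\mathcal X\subseteq\mathbb R^d.$$
For example, any set of mixtures of $d$ base forecasters has this form.

We first recall what is known. For predictors $f(\langle\mathbf w,\mathbf x\rangle)$ with a nondegenerate Lipschitz link, Euclidean unit balls and $d=O(T^{1/2-\varepsilon})$, both regrets are $\Theta(d\log T)$ [1]. The bound $r_T^a=O(d\log T)$ extends to all $\mathcal W,\mathcal X$ with $|\langle\mathbf w,\mathbf x\rangle|\le1$ by [3, Theorem 1]. The sequential regret is a Shtarkov sum over trees [4], and it has been bounded through sequential entropies [5]–[7]. The special role of probabilities near $0$ and $1$ is central in those works. Lower bounds for each design, through its own dimension, are given for regression in [8]. These estimates do not bound the sequential regret in terms of the fixed design regret.

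Other comparisons concern different settings. For Lipschitz losses and UMD norms, online regret is controlled by classical Rademacher complexity [9], while general infinite-dimensional spaces can behave differently [10]. Knowing the design removes the dependence on the norm in unbounded regression [11]. For mistake bounds, the optimal gap is quadratic [12]. To our knowledge, no bound on $r_T^a/\max\{1,r_T^*\}$ sublinear in $d$ was known for general linear classes under log-loss.

Our main result is expressed through
$$\Phi=\Phi(d,T,r)=\min\big\{T,\ d,\ (dTr^2)^{1/4},\ (dr^2)^{2/5}\big\}.$$

**Theorem 1** (Linear Predictors)**.** *Let $d\ge2$, $T\ge1$ and $r\ge1$.*

*(i) If $r\ge C\log d$, there is a class $\mathcal H\subseteq[0,1]^{\mathcal X}$ of dimension at most $d$ with*
$$r_T^*(\mathcal H)\le r,\qquad r_T^a(\mathcal H)\ge c\,\Phi/\log^3d.$$

*(ii) Every class $\mathcal H\subseteq[0,1]^{\mathcal X}$ of dimension at most $d$ with $r_T^*(\mathcal H)\le r$ satisfies*
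$$r_T^a(\mathcal H)\le C(r+\Phi)\log^2d.$$

For $r\le\min\{d,T\}$ we have $r\le\Phi$, so the two parts match up to powers of $\log d$. Taking $T=d$ and $r=C\log d$ in (i), and using $\Phi\le d^{2/5}r$ in (ii), gives the following.

**Corollary 1.** *With the supremum over all horizons and all classes of dimension at most $d$,*
$$\frac{c\,d^{2/5}}{\log^4d}\le\sup_{T,\mathcal H}\frac{r_T^a(\mathcal H)}{\max\{1,r_T^*(\mathcal H)\}}\le C\,d^{2/5}\log^2d.$$

Hence $r_T^a\asymp r_T^*$ as $T\to\infty$ for *every* finite-dimensional class, however slowly its regret grows. The implied constant must grow polynomially with the dimension.

Informally, the exponent arises as follows. A sequential adversary wants to follow a binary tree of depth $D$, separating the probabilities $0$ and $D/T$ at each node. Fitting this tree into dimension $d$ creates interference between nodes, which is worth $D^{3/2}/\sqrt d$ in a fixed design. Raising the probabilities away from the current path by a factor $G$ divides this amount by $\sqrt G$. The raised part has interference of its own, worth $D\sqrt{G/d}$. The two balance at $G=\sqrt D$, where $r\approx D^{5/4}/\sqrt d$.

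Next, consider $\mathcal H=f\circ\mathcal F$, where $\mathcal F\subseteq[-1,1]^{\mathcal X}$ has dimension at most $d$. Call $f:[-1,1]\to(0,1)$ *regular* if it has a continuous positive derivative and both $f$ and $1-f$ are log-concave. The logistic and probit links are regular.

**Theorem 2** (Link Functions)**.** *Let $d,T\ge2$, $r\ge1$ and $\Psi=\min\{T,d,(dr^2)^{1/3}\}$.*

*(i) If $f$ is regular and $r\ge C\log T$, some such $\mathcal H$ has $r_T^*\le r$ and $r_T^a\ge c\Psi/\log T$.*

*(ii) If $f$ is regular, every such $\mathcal H$ with $r_T^*\le r$ has $r_T^a\le C\Psi\log T$.*

*(iii) If $f(z)=\min\{1,\max\{0,\frac12+z\}\}$, some such $\mathcal H$ has $r_T^*\le\log(T+1)$ and $r_T^a\ge c\min\{T,d\}/\log^2d$.*

The link in (iii) satisfies the assumptions of [1, Theorem 2]. Replacing the Euclidean balls in that theorem by arbitrary sets therefore allows a gap of nearly $d$, which is the most that the bound $O(d\log T)$ permits.

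For the last result, recall the notion of shattering [13]. Attach a point $x_e$ and *levels* $a_e<b_e$ to each binary string $e$ of length less than $k$. A class *shatters* this tree of depth $k$ if for each $\sigma\in\{0,1\}^k$ it contains a function $h_\sigma$ such that, at every prefix $e=\sigma^{i-1}$,
$$h_\sigma(x_e)\le a_e\ \text{ if }\sigma_i=0,\qquad h_\sigma(x_e)\ge b_e\ \text{ if }\sigma_i=1.$$
If the points and levels depend only on the length of $e$, the class *shatters $k$ points*. Let $\mathrm{sfat}(\alpha)$ and $\mathrm{fat}(\alpha)$ be the largest $k$ in these two cases when all gaps $b_e-a_e$ are at least $\alpha$. Problem 1 of [1] asks whether $r_T^a\le\mathrm{polylog}(T)\,r_T^*$ whenever these numbers are of the same order.

**Theorem 3** (Fat-Shattering Numbers)**.** *(i) There is a class with $\mathrm{fat}(\alpha)\le\mathrm{sfat}(\alpha)\le2\,\mathrm{fat}(\alpha)<\infty$ for all $\alpha>0$ such that, for infinitely many $T$,*
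$$r_T^*\le C\log T,\qquad r_T^a\ge cT^{1/3}.$$

*(ii) Let $K\ge1$ and suppose that $\mathrm{sfat}(\alpha)\le K\,\mathrm{fat}(\alpha/K)$ for all $\alpha>0$. Then $r_T^a\le CK(Tr^2)^{1/3}\log T$ for $T\ge2$, where $r=\max\{1,r_T^*\}$.*

We have not optimized the logarithmic factors, and our strategies are not computationally efficient. Our hard linear classes have finite weight sets, which leaves the following question.

**Problem 1** (Open Problem)**.** *What is the exponent in Corollary 1 when $\mathcal W$ must be convex?*

## III. Proof of the Main Results

Two lemmas are used throughout. The first refines the usual block argument for shattered trees [13] by taking the variance into account.

**Lemma 1.** *Let $1\le k\le T$ and $0<\delta\le1$. Suppose that $\mathcal H$ shatters a tree of depth $k$ whose levels all satisfy*
$$(b-a)^2\ge\delta^2\,\frac kT\,\max\Big\{\frac kT,\ \min\{b,1-a\}\Big\}.\tag{3}$$
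*Then $r_T^a(\mathcal H)\ge c\delta k$. If $\mathcal H$ shatters $k$ points with such levels, then $r_T^*(\mathcal H)\ge c\delta k$.*

Gaps of at least $\delta\sqrt{k/T}$ always satisfy (3).

*Proof:* Let $n=\lfloor T/k\rfloor$ and fix a pair of levels. By exchanging the labels, assume $b\le1-a$. Put $\Delta=\sqrt{2n\max\{k/T,b\}}\ge1$, and let $\varphi$ clip its argument to $[na-4\Delta,na+4\Delta]$. For a binomial variable $Y_n$ with parameters $n,p$,
$$\frac{d}{dp}\mathbb E_p\varphi(Y_n)=n\,\mathbb E_p[\varphi(Y_{n-1}+1)-\varphi(Y_{n-1})]\ge0.$$
If $a\le p\le\min\{b,a+\Delta/n\}$, then $Y_{n-1}$ has variance at most $\Delta^2$ and mean within $\Delta$ of $na$. By Chebyshev's inequality, the derivative is then at least $3n/4$. Since $\varphi$ is nondecreasing with oscillation $8\Delta$, some event $A=\{Y_n\ge j\}$ satisfies
$$P_b(A)-P_a(A)\ge\tfrac3{32}\min\{1,n(b-a)/\Delta\}\ge\tfrac3{64}\delta.$$

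Now present the point at the current node $n$ times. Move to child $1$ if the event $A$ of that node occurs, and to child $0$ otherwise. Fill unused rounds arbitrarily. By monotonicity, under $h_\sigma$ each step follows $\sigma$ with probability at least $P_b(A)$ if $\sigma_i=1$, and at least $1-P_a(A)$ if $\sigma_i=0$. Summing from the leaves upward gives
$$\sum_\sigma P_{h_\sigma}(\text{the path is }\sigma)\ge(1+3\delta/64)^k.$$
Apply (1). For shattered points, the design does not depend on the labels. ∎

The second lemma is a form of the known Rademacher bound for transductive prediction; see [14]. From now on, $\epsilon_1,\epsilon_2,\dots$ are independent uniform signs.

**Lemma 2.** *Let $F\subseteq I_1\times\dots\times I_n$ be a finite set known to the learner, where the $I_t$ are compact intervals. Suppose that the loss in round $t$ is convex and $L_t$-Lipschitz on $I_t$. Then the learner can guarantee regret at most $\mathbb E\max_{p\in F}\sum_t\epsilon_tL_tp_t$ against $F$.*

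*Proof:* Let $\xi_i\in[-L_i,L_i]$ be a subgradient of the loss at the prediction of round $i$, and set
$$\psi_t(\xi)=\mathbb E\max_{p\in F}\Big[-\sum_{i<t}\xi_ip_i-\xi p_t+\sum_{i>t}\epsilon_iL_ip_i\Big].$$
This function is convex with slopes in $-I_t$. Predict $\hat p_t=(\psi_t(-L_t)-\psi_t(L_t))/(2L_t)\in I_t$. The convex function $\xi\hat p_t+\psi_t(\xi)$ takes the same value at $\pm L_t$, so
$$\xi_t\hat p_t+\psi_t(\xi_t)\le\tfrac12\big(\psi_t(L_t)+\psi_t(-L_t)\big).$$
The right side equals $\psi_{t-1}(\xi_{t-1})$ for $t>1$, and equals the claimed bound for $t=1$. Summing over $t$ bounds $\max_p\sum_t\xi_t(\hat p_t-p_t)$, which dominates the regret. ∎

### A. Proof of Theorem 1: Lower Bound

Fix integers $D,R\ge1$ and block lengths $m(s)\in\{1,\dots,s\}$ for $s\le D$. Put $J=1+\lfloor\log_2D\rfloor$. A *node* is a nonempty binary string $v$ of length $|v|\le D$, a *leaf* is a node of length $D$, and $v^s$ is the prefix of $v$ of length $s$.

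For each $m$ there are $2^m$ words in $\{1,\dots,16\}^m$ of which any two agree in at most $m/2$ places. Indeed, each word in a greedy selection excludes at most $2^m16^{m/2}=8^m$ words. Index such words by $\{0,1\}^m$.

For a node $v$ with $m=m(|v|)$, let $(\pi_1,\dots,\pi_m)$ be the word indexed by the last $m$ bits of $v$. Define $\mathbf z_v\in\mathbb R^{m\times16\times R}$ to have entries $\pm(mR)^{-1/2}$ at all positions $(i,\pi_i,j)$, and zeros elsewhere. These are unit vectors. Whatever the signs,
$$\langle\mathbf z_v,\mathbf z_w\rangle\le\tfrac12\quad\text{if }|v|=|w|=s\text{ and the last }m(s)\text{ bits of }v,w\text{ differ}.\tag{4}$$

The next lemma controls the interference among these vectors for all designs at once.

**Lemma 3.** *Fix $N\ge1$. The signs can be chosen so that the following holds for every list of nodes $w_1,\dots,w_n$ with $n\le N$, repetitions allowed. Write $s_i=|w_i|$. The leaves split into at most $4DN$ cells, and each cell $\Gamma$ has a number $\tau$ such that:*

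*(a) The leaves of $\Gamma$ agree in their first $\tau$ bits, and none of them shares a prefix longer than $\tau$ with any $w_i$.*

*(b) For all coefficients with $|\beta_i|\le\sqrt{m(s_i)/(s_i-\tau)}$,*
$$\mathbb E\max_{\sigma\in\Gamma}\sum_{i:\,s_i>\tau}\epsilon_i\beta_i\langle\mathbf z_{\sigma^{s_i}},\mathbf z_{w_i}\rangle\le\sqrt{40NJ/R}.$$

*Proof:* Choose all signs independently and uniformly, and fix a list. Let $E_0$ be the set of all prefixes of the $w_i$, including the empty string, so that $|E_0|\le DN+1$. Put $Z_s=\sum_{i:s_i=s}\epsilon_i\mathbf z_{w_i}$. For a node $w\notin E_0$ of length $s$, define
$$Q_w=\frac{m(s)R}{4}\,\frac{\langle\mathbf z_w,Z_s\rangle^2}{\|Z_s\|^2},\qquad X_w=\log\mathbb E_\epsilon e^{Q_w},$$
with $Q_w=0$ if $Z_s=0$. A Rademacher sum $\xi$ of variance at most $1$ satisfies $\mathbb Ee^{\xi^2/4}\le\sqrt2$. Hence, given the vectors on $E_0$, the variables $X_w$ are independent and $\mathbb Ee^{X_w}\le\sqrt2$.

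Call a prefix-closed set $E\supseteq E_0$ *heavy* if $\sum_{w\in E\setminus E_0}X_w\ge4|E\setminus E_0|$. By the Catalan bound, at most $4^{DN+1+M}$ prefix-closed sets add exactly $M$ nodes to $E_0$. By Markov's inequality, each is heavy with probability at most $(\sqrt2e^{-4})^M\le32^{-M}$. There are at most $4^{DN}$ lists. So the probability that some list has a heavy set with $M\ge3DN$ is at most
$$4^{2DN+1}\sum_{M\ge3DN}8^{-M}\le2^{3-5DN}<1.$$
Fix signs for which this does not happen.

Given a list, let $E$ be a heavy set that is maximal under inclusion. It exists because $E_0$ is heavy, and $|E|\le4DN$. Group the leaves by their longest prefix in $E$, and let $\tau$ be the length of that prefix. This gives (a).

By maximality, $\sum_{s=\tau+1}^{\tau+j}X_{\sigma^s}<4j$ for all $\sigma\in\Gamma$ and $1\le j\le D-\tau$. The vectors $Z_s$ are independent as functions of $\epsilon$, and the leaves of $\Gamma$ have at most $2^j$ prefixes of length $\tau+j$. Jensen's inequality therefore gives
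$$\mathbb E\max_{\sigma\in\Gamma}\sum_{s=\tau+1}^{\tau+j}Q_{\sigma^s}\le\log(2^je^{4j})\le5j.$$
Splitting the values of $s-\tau$ into $J$ dyadic ranges yields
$$\mathbb E\max_{\sigma\in\Gamma}\sum_{s>\tau}\frac{Q_{\sigma^s}}{s-\tau}\le10J.$$
The left side of (b) is convex and even in each $\beta_i$, so we may give each $\beta_i$ its largest value. The sum in (b) is then
$$\sum_{s>\tau}\sqrt{\frac{m(s)}{s-\tau}}\,\langle\mathbf z_{\sigma^s},Z_s\rangle\le\Big(\sum_s\|Z_s\|^2\Big)^{1/2}\Big(\frac4R\sum_{s>\tau}\frac{Q_{\sigma^s}}{s-\tau}\Big)^{1/2}.$$
Since $\mathbb E\sum_s\|Z_s\|^2=n$, a second use of the Cauchy–Schwarz inequality proves (b). ∎

**The class.** Let $m(s)$ be the largest power of two dividing $s$. For $n\ge1$, let $\Lambda(n)$ consist of the positive terms of the sequence that starts at $n$ and iterates $s\mapsto s-m(s)$. This is the binary decomposition of [15]. It has three properties:

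- The intervals $(s-m(s),s]$, $s\in\Lambda(n)$, partition $\{1,\dots,n\}$.
- Their lengths are distinct powers of two.
- Each $s\in\Lambda(n)$ satisfies $n<s+m(s)$.

Take an integer $1\le G\le\sqrt D$, and put $T_0=DG$ and $u=1/(4JG)$. Apply Lemma 3 with $N=T_0J$. The features are the nodes, and $\mathcal H_0$ has one expert for each leaf:
$$h_\sigma(v)=u\sum_{s\in\Lambda(|v|)}\min\{\sqrt{m(s)},G\}\,\big(1-\langle\mathbf z_{\sigma^s},\mathbf z_{v^s}\rangle\big).\tag{5}$$
All terms are nonnegative, and $h_\sigma\le1/2$. The value $h_\sigma(v)$ is linear in $(1,\mathbf z_{\sigma^1},\dots,\mathbf z_{\sigma^D})$. Since $\sum_{s\le D}m(s)\le DJ$, the dimension of $\mathcal H_0$ is at most $17RDJ$.

**Its fixed design regret.** Given a design $v_1,\dots,v_{T_0}$, use the list of all prefixes $v_t^s$ with $s\in\Lambda(|v_t|)$. Fix a cell $\Gamma$. In rounds with $|v_t|\le\tau$ all experts of the cell agree, so these rounds can be discarded.

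In any other round, (a) shows that each $\sigma\in\Gamma$ disagrees with $v_t$ at some position at most $\tau+1$. Take the $s\in\Lambda(|v_t|)$ whose interval contains that position. Then $s-m(s)\le\tau$, and so $|v_t|-\tau<2m(s)$. Using (4) and $\min\{\sqrt{m(s)},G\}\ge G\sqrt{m(s)/D}$, we get
$$h_\sigma(v_t)\ge\frac1{L_t},\qquad L_t:=\frac{3\sqrt D}{uG\sqrt{|v_t|-\tau}}.$$
The log-loss is $L_t$-Lipschitz on $[1/L_t,1/2]$. By Lemma 2, the regret of the cell is at most $\mathbb E\max_{\sigma\in\Gamma}\sum_t\epsilon_tL_th_\sigma(v_t)$.

Insert (5). The constant terms and the terms with $s\le\tau$ do not depend on $\sigma$, so they have mean zero. Split the other terms into $J$ groups according to $m(s)$. Each round occurs at most once in a group, and each inner product has a coefficient of absolute value at most
$$L_tu\sqrt{m(s)}\le\frac{3\sqrt D}{G}\sqrt{\frac{m(s)}{s-\tau}}.$$
Apply (b) to each group, with zero coefficients on the rest of the list. Together with (2), this gives
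$$r_0:=r_{T_0}^*(\mathcal H_0)\le\log(4D^2GJ)+\frac{19J^2D}{\sqrt{GR}}.\tag{6}$$

For a horizon $T\ge T_0$, put $\gamma=T_0/T$ and $\mathcal H=\gamma\mathcal H_0$. Labels from $\gamma h$ can be generated by drawing labels from $h$, keeping each round independently with probability $\gamma$, and setting the other labels to zero. Let $A$ be the set of kept rounds. Shtarkov sums do not decrease when a design is extended, and they are submultiplicative under concatenation. Therefore
$$S(\mathcal H|x^T)\le\mathbb E\,S(\mathcal H_0|x_A)\le\mathbb E\,e^{r_0(1+|A|/T_0)}\le\exp\big(r_0+T_0(e^{r_0/T_0}-1)\big).$$
Since $r_0\le T_0$, we obtain $r_T^*(\mathcal H)\le3r_0$.

**Its sequential regret.** Attach the point $e0$ to each string $e$ of length less than $D$, and let $e=\sigma^{i-1}$. If $\sigma_i=0$, then $h_\sigma(e0)=0$. If $\sigma_i=1$, then $h_\sigma(e0)\ge u/2$ by (4). So $\mathcal H$ shatters a tree of depth $D$ with levels $0$ and $\gamma u/2=D/(8JT)$. Lemma 1 with $\delta=1/(8J)$ gives
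$$r_T^a(\mathcal H)\ge cD/J.\tag{7}$$

**Choice of parameters.** Let $D=\lfloor c_1\Phi/\log^2d\rfloor$ for a small constant $c_1$. If $D=0$, the claim holds for the two constant experts $0$ and $1$, whose regrets equal $\log2$. Otherwise $J\le C\log d$, and we may take
$$R=\Big\lfloor\frac d{17DJ}\Big\rfloor\ge1,\qquad G=\big\lfloor\min\{\sqrt D,T/D\}\big\rfloor\ge1.$$
Then $T_0\le T$, the dimension is at most $d$, and
$$\frac{J^2D}{\sqrt{GR}}\le CJ^{5/2}\max\Big\{\frac{D^{5/4}}{\sqrt d},\ \frac{D^2}{\sqrt{dT}}\Big\}\le Cc_1r.$$
For small $c_1$ and $r\ge C\log d$, (6) gives $3r_0\le r$. Now (7) proves part (i). ∎

### B. Proof of Theorem 1: Upper Bound

We shall cut $\mathcal H$ into cells on which gradient descent has small regret. A bound on the fixed design regret limits the number of cells.

The first step combines optimal design [16] with the entropy bound of Mendelson and Vershynin [17]. A related ellipsoidal change of coordinates was used for low rank experts in [18].

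**Lemma 4.** *There is a constant $0<c_0\le1$ with the following property. Let $\rho>0$, and let $\mathcal F\subseteq[-M,M]^{\mathcal X}$ have dimension at most $d$. Suppose that $\mathcal F$ does not shatter $k$ points with gaps at least $c_0\rho/\sqrt d$. Then its members can be written as $g=\langle\mathbf w_g,\boldsymbol\phi\rangle$ with $\sup_x\|\boldsymbol\phi(x)\|\le1$, and $\mathcal F$ splits into at most $(2+M\sqrt d/\rho)^{Ck}$ cells, in each of which the vectors $\mathbf w_g$ have diameter at most $\rho$.*

*Proof:* Let $\boldsymbol\psi(x)$ list the values at $x$ of a basis of the span of $\mathcal F$. The Kiefer–Wolfowitz theorem [16] gives a finitely supported probability measure on the compact closure of $\boldsymbol\psi(\mathcal X)$ whose second moment matrix $\Sigma$ satisfies $\boldsymbol\psi^\top\Sigma^{-1}\boldsymbol\psi\le d$ everywhere. Moving its atoms slightly, we obtain a measure $\mu$ on $\mathcal X$ with the bound $2d$. Put $\boldsymbol\phi=\Sigma^{-1/2}\boldsymbol\psi/\sqrt{2d}$. Then
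$$\|\mathbf w_g-\mathbf w_{g'}\|=\sqrt{2d}\,\|g-g'\|_{L_2(\mu)}.$$
By [17, Theorem 1], for $0<t<1$, a class bounded by $1$ is covered by $(2/t)^{C\,\mathrm{fat}(ct)}$ balls of radius $t$ in $L_2(\mu)$. Apply this to $\mathcal F/M$ with $t=\rho/(2M\sqrt{2d})$. If $t\ge1$, one cell suffices. ∎

The hypothesis always holds for $k>d$, since a linear relation among the values at $k$ points prevents their being shattered.

For $\nu>0$ and $g\in\mathcal G\subseteq[0,1]^{\mathcal X}$, define the following functions of $x$:
$$U_g=\nu+\min\{g,1-g\},\qquad V_{\mathcal G}=\nu+\min\Big\{\sup_{g'\in\mathcal G}g',\ 1-\inf_{g'\in\mathcal G}g'\Big\}.$$
Up to the added $\nu$, the first measures the variance of a label under $g$, and the second bounds it over $\mathcal G$. The *spread* of $\mathcal G$ is
$$\theta(\mathcal G)=\sup_{g\in\mathcal G,\ x\in\mathcal X}V_{\mathcal G}(x)/U_g(x)\ge1.$$

Call $\mathcal G'\subseteq\mathcal G$ a *refinement* if $|g-g'|\le\sqrt{\nu V_{\mathcal G}}$ pointwise for all $g,g'\in\mathcal G'$. In that case $V_{\mathcal G'}\le U_g+\sqrt{\nu V_{\mathcal G}}$ for $g\in\mathcal G'$. Since $\nu\le U_g$, it follows that $\theta(\mathcal G')\le2\sqrt{\theta(\mathcal G)}$. After $j$ successive refinements, the spread is therefore at most
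$$4\,\theta(\mathcal G)^{2^{-j}}.\tag{8}$$

The next lemma uses smooth truncation as in [3], with an extra shift that pays for large gradients.

**Lemma 5.** *Let $0<\lambda\le\nu$. Suppose that the members of $\mathcal G\subseteq[0,1]^{\mathcal X}$ have the form $g=g_0+\langle\mathbf w_g,\boldsymbol\phi\rangle$, where the $\mathbf w_g$ have diameter at most $1$ and $\|\boldsymbol\phi(x)\|^2\le8\nu U_g(x)$ for all $g,x$. Then*
$$r_T^a(\mathcal G)\le4\nu^2/\lambda^2+4\lambda T.$$

*Proof:* Let $W$ be the closed convex hull of the $\mathbf w_g$. For $\mathbf w\in W$, let $q_t(\mathbf w)$ be the probability that $g_0(x_t)+\langle\mathbf w,\boldsymbol\phi(x_t)\rangle$ gives to $y_t$. Since $q_t$ is affine, the inequality $\|\boldsymbol\phi(x_t)\|^2\le8\nu(\nu+q_t(\mathbf w))$ holds throughout $W$.

Run projected gradient descent on the convex functions $F_t=-\log(q_t+\lambda)$, with step $\eta=\lambda^2/(8\nu^2)$. By [19], its iterates satisfy
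$$\sum_t\big(F_t(\mathbf w_t)-F_t(\mathbf w_g)\big)\le\frac1{2\eta}+\frac\eta2\sum_t\|\nabla F_t(\mathbf w_t)\|^2.$$
Write $q=q_t(\mathbf w_t)$. Since $(\nu+q)/(\lambda+q)\le\nu/\lambda$,
$$\frac\eta2\|\nabla F_t(\mathbf w_t)\|^2\le\frac{4\eta\nu(\nu+q)}{(\lambda+q)^2}\le\frac{\lambda}{2(\lambda+q)}.$$
Predict $\hat y_t=(g_0(x_t)+\langle\mathbf w_t,\boldsymbol\phi(x_t)\rangle+2\lambda)/(1+4\lambda)$. Then
$$\ell(\hat y_t,y_t)=\log(1+4\lambda)+F_t(\mathbf w_t)-\log\Big(1+\frac\lambda{\lambda+q}\Big)\le4\lambda+F_t(\mathbf w_t)-\frac\lambda{2(\lambda+q)}.$$
The last term cancels the gradient term. Sum over $t$ and use $F_t(\mathbf w_g)\le\ell(g(x_t),y_t)$. ∎

For the rest of this subsection, $\mathcal H$ has dimension at most $d$ and $r_T^*(\mathcal H)\le r$. For $B\ge2$, call $\mathcal G\subseteq\mathcal H$ *$B$-local* if, pointwise,
$$|g-g'|^2\le\frac BT\Big(\frac1T+\min\{g,1-g\}\Big)\qquad\text{for all }g,g'\in\mathcal G.$$

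**Lemma 6.** *A $B$-local class $\mathcal G\subseteq\mathcal H$ satisfies*
$$r_T^a(\mathcal G)\le Cd\log(dB)\qquad\text{and}\qquad r_T^a(\mathcal G)\le C\Phi\log^2(dB).$$

*Proof:* For $\nu\ge1/T$, locality gives $|g-g'|^2\le B\nu U_g$. Hence $\theta(\mathcal G)\le1+\sqrt B$. Moreover, for any $g_0\in\mathcal G'\subseteq\mathcal G$, the normalized class
$$\mathcal F(\mathcal G')=\big\{(g-g_0)/\sqrt{\nu V_{\mathcal G'}}:\ g\in\mathcal G'\big\}$$
is bounded by $\sqrt B$ and has dimension at most $d$.

For the first bound, take $\nu=\lambda=1/T$. Apply Lemma 4 to $\mathcal F(\mathcal G)$ with $k=d+1$ and $\rho=\theta(\mathcal G)^{-1/2}$. This gives at most $\exp(Cd\log(dB))$ cells. On each of them, the representation
$$g=g_0+\big\langle\mathbf w_g/\rho,\ \rho\sqrt{\nu V_{\mathcal G}}\,\boldsymbol\phi\big\rangle$$
satisfies Lemma 5, so the regret is at most $8$. Apply (2).

For the second bound, let $k=\lceil C_1\Phi\rceil$ with a large constant $C_1>1$. If $k>T$ the claim is trivial, and if $k>d$ it follows from the first bound. So assume $k\le\min\{d,T\}$. Then $\Phi$ equals $(dTr^2)^{1/4}$ or $(dr^2)^{2/5}$. Set
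$$\nu=k^{3/2}/T,\qquad\lambda=k/T.$$

We claim that no class $\mathcal F(\mathcal G')$ shatters $k$ points with gaps at least $c_0/\sqrt d$. Otherwise $\mathcal G'$ shatters these points with $(b-a)^2\ge c_0^2\nu V/d$, where $V$ is the value of $V_{\mathcal G'}$ at the point. The maximum in (3) is at most $\min\{1,V\}$, and $V/\min\{1,V\}\ge\max\{1,\nu\}$. Thus (3) holds with
$$\delta=c_0\sqrt{\frac{T\nu\max\{1,\nu\}}{dk}}=c_0\max\Big\{\frac{k^{1/4}}{\sqrt d},\ \frac k{\sqrt{dT}}\Big\}\le1.$$
Lemma 1 then gives
$$r\ge c\max\Big\{\frac{k^{5/4}}{\sqrt d},\ \frac{k^2}{\sqrt{dT}}\Big\}\ge cC_1^{5/4}r,$$
which is false for large $C_1$. This proves the claim.

Lemma 4 with $\rho=1$ now splits every $\mathcal G'\subseteq\mathcal G$ into at most $\exp(Ck\log(dB))$ refinements. Repeat the splitting on each cell. By (8), after at most $C\log B$ stages every cell $\mathcal G'$ has spread at most $8$.

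Split once more. Each resulting cell has the representation $g=g_0+\langle\mathbf w_g,\sqrt{\nu V_{\mathcal G'}}\,\boldsymbol\phi\rangle$, with weights of diameter at most $1$ and $V_{\mathcal G'}\le8U_g$. By Lemma 5 its regret is at most $8k$. There are at most $\exp(Ck\log^2(dB))$ cells in all, so (2) completes the proof. ∎

Every class is $T^2$-local for $T\ge2$, so Lemma 6 already gives the exponent $2/5$. The last lemma removes the horizon from the logarithms.

**Lemma 7.** *The class $\mathcal H$ splits into at most $\exp(Cr\log d)$ cells that are $B$-local, with $\log B\le C(\log d+r/d)$.*

*Proof:* If $T\le d$, take one cell and $B=d^2$. So assume $T>d$, and put $\nu=512d^3/T$.

We first reduce the spread to $e^{Cr}$. Let $N=\lceil3e^r\rceil$ and $\alpha=16N^3/T$, and consider the metric
$$\sup_{x,y}\Big|\log\frac{P_g(y|x)+\alpha}{P_{g'}(y|x)+\alpha}\Big|.$$
Suppose that $N$ experts have pairwise distances greater than $\log2$. Then $\alpha<1$. For each pair there is a point at which some label has probabilities $p,q$ with $p+\alpha>2(q+\alpha)$, and hence $p-q>\sqrt{p\alpha}$.

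Present each of these points $n=\lfloor T/N^2\rfloor$ times, and let the expert nearer to the empirical frequency win the test. By Chebyshev's inequality, the true expert loses a given test with probability at most $4/(n\alpha)\le1/(2N)$. So it wins all its tests with probability at least $1/2$. These events are disjoint for different experts, and (1) gives $e^r\ge N/2$, a contradiction.

A maximal separated set therefore yields fewer than $N$ cells of diameter at most $\log4$. Each has spread at most $4+3\alpha/\nu\le e^{Cr}$.

Next we show that every $\mathcal G\subseteq\mathcal H$ splits into at most $2e^r$ refinements. Write $V=V_{\mathcal G}$, and take a basis of the span of the functions $g/\sqrt V$. Choose as many points $x_i$ as there are basis functions, so that the absolute determinant of the matrix of values is at least half its supremum. Cramer's rule gives
$$\sup_x\frac{|g(x)-g'(x)|}{\sqrt{V(x)}}\le2\|g-g'\|_\circ,\qquad\|g\|_\circ:=\sum_i\frac{|g(x_i)|}{\sqrt{V(x_i)}}.$$
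Present each $x_i$ exactly $n=\lfloor T/d\rfloor$ times, and let $\hat g$ be the empirical frequencies. Under $g$ we have $\mathbb E\|\hat g-g\|_\circ\le\varepsilon:=d/\sqrt n$. So $\|\hat g-g\|_\circ\le2\varepsilon$ with probability at least $1/2$. By (1), a set of experts with pairwise distances greater than $4\varepsilon$ has at most $2e^r$ members. A maximal such set yields cells of diameter at most $8\varepsilon$. Within a cell, $|g-g'|\le16\varepsilon\sqrt V\le\sqrt{\nu V}$, as required.

By (8), after $\lceil\log_2d\rceil$ stages of this splitting the spread is at most $\theta_1=4e^{Cr/d}$. After one more stage, $|g-g'|^2\le\nu\theta_1U_g$ within each cell. Such a cell is $B$-local with $B=(\nu T)^2\theta_1$. The number of cells is at most $N(2e^r)^{\lceil\log_2d\rceil+1}$. ∎

To finish, apply Lemma 6 to the cells of Lemma 7. If $r\le d$, then $\log(dB)\le C\log d$, and the second bound gives regret at most $C\Phi\log^2d$ on each cell. If $r>d$, the first bound gives $C(d\log d+r)\le Cr\log d$. Combining the cells by (2) adds $Cr\log d$. This proves part (ii) of Theorem 1. ∎

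### C. Proof of Theorem 2

For a regular link, $z\mapsto\ell(f(z),y)$ is convex and $C$-Lipschitz on $[-1,1]$, and $f'\ge c$.

*Part (i).* Let $D=\lfloor c_1\Psi/\log T\rfloor$ with $c_1$ small. If $D=0$, take the two constant functions $\pm1$. Otherwise apply Lemma 3 with $m\equiv1$, $R=\lfloor d/(16D)\rfloor$ and $N=T$. Let $\mathcal F$ consist of the functions
$$g_\sigma(v)=\sqrt{D/T}\,\langle\mathbf z_{\sigma^{|v|}},\mathbf z_v\rangle.$$
Its dimension is at most $16RD\le d$. Attach the point $e1$ to each string $e$. By (4), $\mathcal F$ shatters this tree with gaps $\frac12\sqrt{D/T}$, so Lemma 1 gives $r_T^a\ge cD$.

For a fixed design, use the design itself as the list in Lemma 3. Since $1\le\sqrt{D/(s-\tau)}$ for $\tau<s\le D$, Lemmas 2 and 3 together with (2) give
$$r_T^*\le\log(4DT)+C\sqrt{D/T}\,\sqrt D\,\sqrt{TJ/R}\le\log(4DT)+C\sqrt{D^3J/d}\le r.$$

*Part (ii).* Let $k=\lceil C_1\Psi\rceil$ with $C_1$ large, and put $\rho=k/\sqrt T$. We may assume $k\le T$, which implies $d\le T^3$. Suppose that $\mathcal F$ shatters $k$ points with gaps at least $c_0\rho/\sqrt d$. Then $k\le d$, so $\Psi=(dr^2)^{1/3}$. Lemma 1 with $\delta=c\sqrt{k/d}$ gives $r\ge ck^{3/2}/\sqrt d>r$, a contradiction.

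Lemma 4 therefore gives at most $\exp(Ck\log T)$ cells of diameter at most $\rho$. Projected gradient descent on the closed convex hull of a cell has regret at most $C\rho\sqrt T=Ck$. Apply (2).

*Part (iii).* Let $D=\lfloor c_1\min\{T,d\}/\log d\rfloor$. The case $D=0$ is again covered by two constant functions. Otherwise take $R=1$, arbitrary signs, and the block lengths used in (5). Define
$$\kappa_\sigma(v)=\sum_{s\in\Lambda(|v|)}\big(1-\langle\mathbf z_{\sigma^s},\mathbf z_{v^s}\rangle\big),\qquad g_\sigma=-\frac12+\frac{1-2\kappa_\sigma}{8J}.$$
The dimension of this class is at most $17DJ\le d$. We have $\kappa_\sigma(v)=0$ when $v$ is a prefix of $\sigma$, and $\kappa_\sigma(v)\in[\frac12,2J]$ otherwise, by (4). Hence $|g_\sigma|\le1$ and
$$f(g_\sigma(v))=\frac1{8J}\,\mathbf 1\{v\text{ is a prefix of }\sigma\}.$$
On a fixed design, this expert is determined by the longest design point that is a prefix of $\sigma$, if there is one. There are at most $T+1$ possibilities, so $r_T^*\le\log(T+1)$. Lemma 1, with the points $e1$ and $\delta=1/(8J)$, gives $r_T^a\ge cD/J$. ∎

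### D. Proof of Theorem 3

*Part (i).* We use the observation, made in [6], that differences of equal size matter more near $0$ than near $1/2$. Let $k_1=2$, $k_{i+1}=2^{k_i}$ and $\alpha_i=k_i^{-2}$. The domain is a disjoint union of blocks $A_i\cup B_i$, where $|A_i|=k_i$ and $B_i$ is an ordered set of size $2^{k_i}-1$.

On $A_i$, an expert takes arbitrary values in $\{\frac12,\frac12+\alpha_i\}$. On $B_i$, it is $\alpha_i$ times a threshold function. All these choices are made separately, so block $i$ carries $4^{k_i}$ restrictions.

A tree shattered with gaps at least $\alpha$ uses only blocks with $\alpha_i\ge\alpha$, and its experts have distinct restrictions to those blocks. The union of the corresponding sets $A_i$ is shattered. Therefore
$$\sum_{i:\,\alpha_i\ge\alpha}k_i\le\mathrm{fat}(\alpha)\le\mathrm{sfat}(\alpha)\le2\sum_{i:\,\alpha_i\ge\alpha}k_i.$$

Let $T=k_i^3$. Binary search on $B_i$ gives a shattered tree of depth $k_i$ with levels $0$ and $\alpha_i=k_i/T$. By Lemma 1, $r_T^a\ge ck_i=cT^{1/3}$.

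For a fixed design, the Shtarkov sum factors over the parts of the domain. The contributions to its logarithm are bounded as follows:

- The earlier blocks contribute at most $\sum_{j<i}k_j\log4\le4\log k_i$.
- The set $B_i$ contributes at most $\log(T+1)$.
- The set $A_i$ contributes at most $2\alpha_i\sqrt{k_iT}=2$, by Lemma 2 with $L_t=4$.
- Each round in a later block contributes at most $\log(1+\alpha_{i+1})$, for a total of at most $T\alpha_{i+1}\le1$.

Thus $r_T^*\le C\log T$.

*Part (ii).* In our notation, [3, Theorem 1 and Lemma 5] state that
$$r_T^a\le3\alpha T+(\mathrm{sfat}(\alpha)+1)\log\lceil T/\alpha\rceil,\qquad0<\alpha<2/3.\tag{9}$$
Let $k=\lceil C_1(Tr^2)^{1/3}\rceil$ with $C_1$ large. We may assume $Kk\le T/2$, since otherwise the claim is trivial. If $\mathrm{fat}(k/T)\ge k$, then Lemma 1 with $\delta=\sqrt{k/T}$ gives $r\ge ck^{3/2}/\sqrt T>r$, which is impossible. Hence $\mathrm{sfat}(Kk/T)\le Kk$, and (9) with $\alpha=Kk/T$ completes the proof. ∎
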